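# Limits of Worst-case Tracking Guarantees based on Koopman Linear Models of Driftless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Koopman-based predictive control replaces a nonlinear system by a lifted linear model and treats the mismatch as an arbitrary disturbance from a fixed set. We ask how far a richer lifting can reduce the tracking error guaranteed in this way. We consider sampled driftless systems with box input constraints and as many outputs as inputs, and allow every causal controller and every lifting with a linear decoder, in any dimension. Apart from a borderline case, the answer is decided by the convex hulls of the output velocities that occur while one actuator is saturated. If no hull contains the origin, an unlifted model guarantees an error of the order of the sampling time, as long as the state remains in the modeled region. No lifting improves this order unless the input gain is constant. If some hull has the origin in its interior, the best guarantee over all initial states stays above a positive constant as the sampling time tends to zero. Finally, we consider a unicycle that turns less than one revolution per sample and must reach the center of a disc of radius $R$. Its best guarantee lies between $R-2\rho$ and $R$, where $\rho$ is the turning radius plus one step of travel. The lower bounds concern guarantees valid for all disturbance sequences, not the error observed on the physical system.

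## I. Introduction

Lifted linear models make the tools of linear control available for nonlinear systems. A lifting function maps the state to a space in which the dynamics are approximately linear [2], and this function can be learned by a neural network [3]. Model predictive control (MPC) with such a model requires only convex optimization.

Closed-loop guarantees are commonly obtained by enclosing the modeling errors in fixed sets. In [5], a tube-based MPC of this kind was designed for regulation. In [1], Wang, Yang, Pu and Manzie combined constraint tightening with the artificial steady states of [4] to obtain a Koopman-based tracking MPC (KTMPC). Their Theorem 2 states convergence to a neighborhood whose size depends on the modeling errors, and their Remark 7 suggests that larger networks can give better tracking. Their application is an autonomous ground vehicle (AGV) with unicycle kinematics.

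The limitations of Koopman linear models have been studied mainly as a modeling question. In [6], the discrete-time systems with an exact linear embedding were characterized. In [7], an exact continuous-time representation containing the state was shown to force affine dynamics under a mild controllability condition, and the modeling bias was analyzed. In [8], it was shown that stability of the lifted loop need not transfer to the plant. Bilinear models have been advocated as a remedy [9], in particular for nonholonomic robots [10]. However, these results leave open which guarantees an *inexact* linear model can support, since feedback may reject errors that no lifting removes.

This paper answers that question for driftless systems with box input constraints and equally many inputs and outputs, except in one borderline case. A geometric test separates systems whose best worst-case guarantee is at most proportional to the sampling time from systems where it stays bounded away from zero (Theorem 1). In the first case, a one-step KTMPC without lifting or state constraints suffices. In the second case, no lifting with a linear decoder and no controller removes the floor. For the AGV, the floor is the radius of the workspace, up to a few turning radii and sampling steps (Theorem 2). To our knowledge, tracking lower bounds that are uniform over liftings and controllers have not been published for these systems.

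Section II defines the guaranteed error. Section III introduces the test and the unlifted controller. The lower bounds are developed in Section IV and applied to two examples in Section V. Section VI concludes the paper.

*Notation.* We write $\|\cdot\|$ for the 2-norm, $e_i$ for the $i$-th unit vector, $\mathrm j$ for the imaginary unit and $\mathbb D$ for the open unit disc. The function $\mathrm{sat}$ clips each component to $[-1,1]$. For a bounded sequence $a$ and $\zeta\in\mathbb D$, let
$$\hat a(\zeta)=\sum_{k\ge0}a(k)\zeta^k,\qquad \langle a\rangle_\zeta=(1-|\zeta|)\,\hat a(\zeta).$$
Then
$$\|\langle a\rangle_\zeta\|\le\sup_k\|a(k)\|,\qquad \limsup_{\gamma\uparrow1}\|\langle a\rangle_\gamma\|\le\limsup_{k\to\infty}\|a(k)\|. \tag{1}$$

## II. Problem Statement and Preliminaries

We study the driftless system
$$\dot x=G(x)u,\qquad y=Cx\in\mathbb R^m,\qquad u\in\mathcal U=[-1,1]^m, \tag{2}$$
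where $G$ is bounded and Lipschitz on $\mathbb R^n$. The modeled region $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior.

Let $\Phi_t(x,u)$ be the flow under a constant input, so that $\Phi_t(x,-u)=\Phi_{-t}(x,u)$. With sampling time $h>0$, the plant is
$$x(k+1)=f(x(k),u(k)),\qquad f=\Phi_h .$$
An infinite plant trajectory is *admissible* if its states lie in $\mathcal X$ and its inputs lie in $\mathcal U$.

The input gain is $J(x)=CG(x)$. Fix $M>0$ and $L\ge0$ such that
$$\|J(x)u\|\le M,\qquad \|(J(\Phi_t(x,u))-J(x))u'\|\le L|t|$$
for all $x$, $t$ and $u,u'\in\mathcal U$. If $\bar J$ is the average of $J$ along the flow from time $0$ to time $t$, then
$$C\Phi_t(x,u)-Cx=t\bar Ju,\qquad \|(\bar J-J(x))u'\|\le L|t|/2 . \tag{3}$$

### A. Koopman Linear Model

A *model* consists of a map $\psi$ from the state space to a real vector space, linear maps $A,B,C_y$, and sets $\mathcal W,\mathcal V$ satisfying the following counterpart of [1, Assumption 1].

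**Assumption 1 (Valid Error Sets).** For all $x\in\mathcal X$ and $u\in\mathcal U$,
$$\psi(f(x,u))-A\psi(x)-Bu\in\mathcal W,\qquad Cx-C_y\psi(x)\in\mathcal V .$$

The associated uncertain system is
$$z(k+1)=Az(k)+Bu(k)+w(k),\qquad y(k)=C_yz(k)+v(k), \tag{4}$$
with $z(0)=\psi(x_0)$, $w(k)\in\mathcal W$ and $v(k)\in\mathcal V$.

Our lower bounds allow discontinuous and infinite-dimensional liftings, unstable $A$ and nonconvex error sets. Our upper bounds use only finite-dimensional models with compact convex error sets.

### B. Guaranteed Tracking Error

Fix a reference $y_t\in\mathbb R^m$. A *controller* is any deterministic rule that selects $u(k)\in\mathcal U$ from $x_0$, $y_t$ and the values of $z$ and $y$ up to time $k$. Define
$$r(x_0)=\sup_{w,v}\ \limsup_{k\to\infty}\|y(k)-y_t\|,\qquad r^*(h)=\inf\ \sup_{x_0\in\mathcal X}r(x_0).$$
The first supremum is over all disturbance sequences in (4), and the infimum is over all models and controllers. As long as the controlled plant remains in $\mathcal X$, it follows a run of (4). In that case $r(x_0)$ bounds its ultimate error.

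**Remark 1.** The analysis in [1] uses only the linear recursion and the membership of the errors in fixed sets. Any ultimate bound correctly derived from this information is at least $r(x_0)$. KTMPC is a controller in our sense, for any horizon, weights and tightening, once it is assigned an arbitrary input wherever it is infeasible.

**Remark 2.** Controllers are not required to enforce state constraints. This strengthens the lower bounds, but it means that the upper bounds do not assert state constraint satisfaction. Our results do not restrict nonlinear decoders, bilinear models, error bounds that depend on the state or input [11], probabilistic guarantees [12], or analyses that exploit $z(k)\in\psi(\mathcal X)$.

## III. Tracking MPC without Lifting

### A. Saturated Velocity Sets

For each actuator $i=1,\dots,m$, define the compact convex set
$$\mathcal C_i=\operatorname{conv}\{J(x)u:\ x\in\mathcal X,\ u\in\mathcal U,\ u_i=1\}.$$
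If $0\notin\mathcal C_i$, saturating actuator $i$ always advances the output in some fixed direction, whatever the state and the other inputs. If $0\in\operatorname{int}\mathcal C_i$, the output can move against any given direction while that actuator is saturated.

### B. A One-step Controller

The next lemma is an instance of the classical principle that a target can be reached robustly when the control set dominates the disturbance set, cf. [13].

**Lemma 1.** Let $\psi$ take values in $\mathbb R^m$ and let $\eta>0$. Suppose that for all $x\in\mathcal X$ and $u\in\mathcal U$ we have $\psi(f(x,u))-\psi(x)=hDu$, where $D=D(x,u)$ satisfies
$$D_{ii}\le M,\qquad D_{ii}-\sum_{l\ne i}|D_{il}|\ge\eta\qquad\text{for all }i .$$
Then $A=I$, $B=MhI$ and $\mathcal W=h(M-\eta)\mathcal U$ satisfy the first inclusion of Assumption 1. For any $z_t$, the controller
$$u=-\mathrm{sat}\Big(\frac{z-z_t}{2Mh}\Big) \tag{5}$$
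gives $\|z(k)-z_t\|_\infty\le2Mh$ for all large $k$ in every run of (4).

*Proof.* The error is $w=h(D-MI)u$, so
$$|w_i|\le h\Big(M-D_{ii}+\sum_{l\ne i}|D_{il}|\Big)\le h(M-\eta).$$
Let $\tilde z=z-z_t$. If $|\tilde z_i|>2Mh$, it decreases by at least $h\eta$ in one step. Otherwise its next value is at most $|\tilde z_i|/2+h(M-\eta)\le2Mh$. ∎

**Remark 3.** Let $C_y=H^{-1}$ and $z_t=Hy_t$. Then (5) is the KTMPC of [1] with horizon one, no state constraints, tube gain $-I/(Mh)$, output weight $H^\top H$, state weight $I/2$ and input weight $(Mh)^2I/2$. Indeed, the constraints force $u_s=0$ and $z_s=z+Mhu$. The problem reduces to minimizing $\|\tilde z+Mhu\|^2+(Mh)^2\|u\|^2$ over $\mathcal U$.

## IV. Analysis of Closed-loop Limits

In this section, we fix an arbitrary model and drive it with errors that the plant itself produces along some other trajectory. The three lemmas below hold for any discrete-time plant $f$.

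### A. Replayed Modeling Errors

Let $\mathcal G$ be the convolution operator
$$(\mathcal Ga)(k)=\sum_{l<k}C_yA^{k-1-l}B\,a(l).$$

**Lemma 2 (Replay).** Let $(x^a,u^a)$ be an admissible trajectory from $x_0$, with output $y^a$. There are disturbances in (4) such that, for every input sequence $u$,
$$y=y^a+\mathcal G(u-u^a). \tag{6}$$
Under any controller, the signals $z,y,u$ up to time $k$ depend on $u^a$ only through $u^a(0),\dots,u^a(k-1)$.

*Proof.* Take
$$w(k)=\psi(x^a(k+1))-A\psi(x^a(k))-Bu^a(k),\qquad v(k)=y^a(k)-C_y\psi(x^a(k)).$$
These lie in $\mathcal W$ and $\mathcal V$ by Assumption 1. The difference $z-\psi(x^a)$ starts at zero and obeys the nominal dynamics with input $u-u^a$, which gives (6). The last claim follows by induction on $k$. ∎

We will evaluate (6) at a single point of the transform domain, as is customary in the theory of performance limitations [14]. The transfer function of $\mathcal G$ may have zero radius of convergence, so this step needs justification.

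**Lemma 3 (Evaluation).** There are a set $\mathcal N$ without accumulation points in $\mathbb D$ and matrices $\Gamma(\zeta)\in\mathbb C^{m\times m}$, real for real $\zeta$, such that
$$\langle\mathcal Ga\rangle_\zeta=\Gamma(\zeta)\langle a\rangle_\zeta,\qquad \zeta\in\mathbb D\setminus\mathcal N,$$
for all real sequences $a$ for which both $a$ and $\mathcal Ga$ are bounded.

*Proof.* Among such sequences, choose as many $a_1,\dots,a_\nu$ as possible whose transforms are linearly independent at some point of $\mathbb D$. Then $\nu\le m$. If $\nu=0$, take $\Gamma=0$.

Otherwise, let $P$ and $Y$ have the columns $\hat a_l$ and $\widehat{\mathcal Ga_l}$, respectively. Choose a matrix $E$ selecting $\nu$ rows such that $d=\det(EP)$ is not identically zero, and let $\mathcal N$ be the zero set of $d$.

For any further sequence $a$ of this kind, maximality places $\hat a(\zeta)$ in the range of $P(\zeta)$ whenever $\zeta\notin\mathcal N$. Hence
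$$d\,\hat a=P\operatorname{adj}(EP)E\hat a$$
outside $\mathcal N$, and therefore as an identity of power series. The operator $\mathcal G$ is multiplication by a formal matrix power series, so
$$d\,\widehat{\mathcal Ga}=Y\operatorname{adj}(EP)E\hat a .$$
Both sides converge in $\mathbb D$. Thus $\Gamma=Y(EP)^{-1}E$ has the required properties. ∎

The last lemma turns one unavoidable excursion into infinitely many. Repeatedly keeping the worse of two branches is a standard device, used for example in [15].

**Lemma 4 (Branching).** Consider two admissible trajectories from $x$ that are periodic with a common period. Let $\Delta u^a$ and $\Delta y^a$ be the differences of their inputs and outputs. Suppose that, for all $\mathcal U$-valued sequences $u^+,u^-$ with $u^+(0)=u^-(0)$, the sequence
$$\Delta=\Delta y^a+\mathcal G(u^+-u^--\Delta u^a) \tag{7}$$
satisfies $\sup_k\|\Delta(k)\|\ge2c$. Then $r(x)\ge c$ for every controller.

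*Proof.* Fix a controller and $\varepsilon>0$. We construct an admissible trajectory from $x$ in blocks of whole periods.

Suppose it has been constructed up to a time $k_0$ at which its state is $x$. Continue it forever by each of the two periodic trajectories, and replay both continuations. By Lemma 2, the two runs agree up to time $k_0$, including their inputs. Their output difference from $k_0$ onward therefore has the form (7).

In one of the runs, $\|y(k)-y_t\|>c-\varepsilon$ at some $k\ge k_0$. Keep that continuation until the end of a period after $k$. Later choices do not change $y(k)$. Repeating the construction gives one disturbance sequence with infinitely many such times. ∎

### B. Theoretical Results

**Theorem 1 (Saturation Test).** Consider system (2) and any reference $y_t$.

**(i)** If $0\notin\mathcal C_i$ for every $i$, there is $c_1$ such that $r^*(h)\le c_1h$ for all small $h$. This bound is achieved by a linear map $\psi$ into $\mathbb R^m$ and the controller (5). If, in addition, $J$ is not constant on $\mathcal X$, there is $c_2>0$ such that $r^*(h)\ge c_2h$ for all small $h$.

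**(ii)** If $0\in\operatorname{int}\mathcal C_i$ for some $i$, there are $\delta,t_1>0$ and a compact set $\mathcal S\subset\mathcal X\times\mathcal U$ with the following properties:

- each $(x,u)\in\mathcal S$ has $u_i=1$ and $\Phi_t(x,u)\in\mathcal X$ for $|t|\le t_1$;
- $\operatorname{conv}\{J(x)u:(x,u)\in\mathcal S\}$ contains the ball of radius $\delta$ about the origin.

For any such choice, let $t_0=\min\{\delta/(6L),\,t_1/40\}$, with $\delta/0=\infty$. Then
$$r^*(h)\ge\frac{\delta t_0}{4}\qquad\text{for all }h\le t_0/2 . \tag{8}$$

*Proof.* See Appendix A. ∎

**Remark 4.** The size of the one-step prediction error does not distinguish the two cases. For every system (2), the model $\psi(x)=Cx$, $A=I$, $B=0$ has errors of norm at most $Mh$. The absence of an exact model does not distinguish them either, since a nonconstant $J$ already excludes an exact linear representation containing the state [7, Proposition 1].

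**Remark 5.** The theorem leaves out the case in which the origin lies on the boundary of some $\mathcal C_i$ and in the interior of none. Both behaviors occur there. The example of Section V-A has $r^*(h)\le4h$ at its threshold. In contrast, the system $\dot y=\theta u$, $\dot\theta=0$ with $\theta\in[0,1]$ has a positive floor, because its output cannot move when $\theta=0$.

## V. Examples

### A. A Threshold at 45 Degrees

Consider a planar stage whose actuators are mounted at a measured angle $\theta$:
$$\dot y=\mathrm{Rot}(\theta)u,\qquad\dot\theta=0,\qquad \mathcal X=\{\|y\|\le R\}\times[-\Theta,\Theta].$$
Here $\mathrm{Rot}(\theta)$ is the rotation matrix and $0<\Theta\le\pi/2$. We can take $M=\sqrt2$ and $L=0$.

**Corollary 1.** If $\Theta\le\pi/4$, then $r^*(h)\le4h$. If $\Theta>\pi/4$ and $h\le R/120$, then
$$\frac{R\sin(\Theta-\pi/4)}{160}\ \le\ r^*(h)\ \le\ R(\Theta-\pi/4)+4h .$$

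*Proof.* (i) **Lower bound.** Let $\mathcal S$ consist of the states $(0,\theta)$, $|\theta|\le\Theta$, with the inputs $(1,\pm1)$. Their velocities fill the arc of radius $\sqrt2$ with angles in $[-\Theta-\pi/4,\ \Theta+\pi/4]$. Hence (8) applies with $\delta=\sqrt2\sin(\Theta-\pi/4)$ and $t_1=R/\sqrt2$.

(ii) **Upper bound.** Fix $0<\Theta'<\pi/4$, and let $\theta'$ be $\theta$ clipped to $[-\Theta',\Theta']$. Take $\psi(x)=\mathrm{Rot}(\theta'-\theta)y$ and $C_y=I$. For $\mathcal V$, we can take the ball of radius $R\max\{\Theta-\Theta',0\}$.

Lemma 1 applies with $D=\mathrm{Rot}(\theta')$ and $\eta=\cos\Theta'-\sin\Theta'$. It gives $\|z(k)-y_t\|\le4h$ for large $k$. Adding the radius of $\mathcal V$ and letting $\Theta'\uparrow\pi/4$ proves both upper bounds. ∎

As $h\to0$, the bound (8) is therefore sharp on this family up to an absolute constant, however close $\Theta$ is to the threshold.

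### B. An Autonomous Ground Vehicle

The AGV has position $p$, heading $\theta$, output $y=p$ and dynamics
$$\dot p=\bar v\,u_1(\cos\theta,\sin\theta)^\top,\qquad\dot\theta=\bar\omega\,u_2,$$
where $\bar v,\bar\omega>0$. The modeled positions are $\|p\|\le R$. The heading is either *constrained* to $[-\pi,\pi]$ or *wrapped*, that is, taken modulo $2\pi$.

The set $\mathcal C_2$ has the origin in its interior for every heading interval of positive length, so Theorem 1 gives a positive floor even for narrow intervals. For the full heading range, the floor can be located almost exactly. Let
$$\rho=\bar v/\bar\omega+h\bar v .$$

**Theorem 2 (AGV).** Let $h\bar\omega<2\pi$. The following statements hold for every model, every controller and every $y_t\in\mathbb R^2$.

**(i)** Under either heading convention, $r(x_0)\ge R-2\rho$ for some $x_0\in\mathcal X$. Moreover,
$$r(x_0)\ge R-10\rho$$
for every $x_0=(p_0,\theta_0)\in\mathcal X$ with $\|p_0\|\le R-6\rho$.

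**(ii)** With wrapped heading,
$$r(x_0)\ge\|p_0-y_t\|-\rho$$
for every $x_0$ with $\|p_0\|\le R-2\rho$.

*Proof.* See Appendix B. ∎

**Corollary 2.** Let $h\bar\omega<2\pi$ and $R\ge2\rho$. For $y_t=0$ and either heading convention,
$$R-2\rho\le r^*(h)\le R .$$
For wrapped heading and any $y_t$,
$$R+\|y_t\|-3\rho\le r^*(h)\le R+\|y_t\| .$$

*Proof.* The trivial model $\psi\equiv0$, with $\mathcal V$ equal to the disc, gives the upper bounds. The first lower bound is Theorem 2(i). For the second, apply Theorem 2(ii) with $p_0$ of norm $R-2\rho$ pointing away from $y_t$. ∎

**Remark 6.** For the central reference, the best network and controller improve on a model with no dynamics by at most $2\rho$. This is so although the vehicle itself can reach any point of the disc exactly, by turning and then driving straight.

For example, take $R=50$ m, $\bar v=1$ m/s, $\bar\omega=2$ rad/s and $h=0.1$ s. No error below $44$ m can be guaranteed, even for a vehicle that starts at the central reference.

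Since $y_t$ and the controller are arbitrary, Theorem 2 also applies to neighborhoods of the reachable steady output used in [1]. It is consistent with the good tracking observed there, but shows that in a large workspace such tracking cannot be explained by a worst-case analysis over fixed error sets.

## VI. Conclusions

For driftless systems with box input constraints and equally many inputs and outputs, the saturated velocity sets decide, outside a borderline case, whether a Koopman linear model with fixed error sets can guarantee a vanishing error under fast sampling. When the test is passed, no lifting is needed. When it fails, no lifting with a linear decoder suffices. The unicycle fails the test, and in a large workspace its best guarantee is close to the trivial one. Systems with drift, systems with more inputs than outputs, and a full treatment of the borderline case remain open.

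## Appendix A: Proof of Theorem 1

**(i) Upper bound.** By strict separation, there are unit vectors $\xi_i$ and $\eta>0$ with $\xi_i^\top c\ge2\eta$ for all $c\in\mathcal C_i$. Let $H$ have the rows $\xi_i^\top$, and set $\psi(x)=HCx$. By (3),
$$\psi(f(x,u))-\psi(x)=hDu,\qquad D=H\bar J,\qquad D_{ii}\le M .$$
If $Lh\le2\eta$, every $u'\in\mathcal U$ with $u_i'=1$ satisfies $(Du')_i\ge2\eta-Lh/2\ge\eta$. Minimizing over the other components of $u'$ gives the diagonal dominance required in Lemma 1.

In particular, $D$ is invertible, and hence so is $H$. With $C_y=H^{-1}$, $\mathcal V=\{0\}$ and $z_t=Hy_t$, Lemma 1 gives
$$r^*(h)\le2\sqrt m\,M\|H^{-1}\|\,h .$$

**(i) Lower bound.** If $J$ is not constant, there are $x,x'\in\operatorname{int}\mathcal X$ and $u\in\mathcal U$ with $\kappa=\|(J(x)-J(x'))u\|>0$. For small $h$, the input sequences $\pm(u,-u,u,-u,\dots)$ give admissible periodic trajectories from both states.

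For the two trajectories from $x$, equations (3) and (7) give
$$\|\Delta(1)\|\ge2\|hJ(x)u-C_yBu\|-Lh^2,$$
and the same holds for $x'$. By Lemma 4 and the triangle inequality,
$$\max\{r(x),r(x')\}\ge(\kappa h-Lh^2)/2$$
for every model and controller.

**(ii) Existence of $\mathcal S$.** Finitely many of the velocities defining $\mathcal C_i$ already have the origin in the interior of their convex hull. This persists when their states are moved slightly into $\operatorname{int}\mathcal X$. Boundedness of $G$ then provides $t_1>0$.

**(ii) Proof of (8).** While the replayed input $u_i^a$ is saturated, the correction $u_i-u_i^a$ can have only one sign. A constant saturated input may drive the plant out of $\mathcal X$. The part of the run after such an exit cannot be neglected, because the gain of the model is arbitrary. We therefore evaluate at a complex point and reverse the saturated input in step with the resulting oscillating weight.

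*Step 1: Evaluation point.* Fix a model and let $T=\lceil12t_0/h\rceil$. Since $t_0/h\ge2$, we have $3Th\le37.5\,t_0\le t_1$. For $\tau\in[1,t_0/h]$, set
$$\gamma=\frac{\tau}{1+\tau},\qquad\varphi=\frac{\pi}{4T},\qquad\zeta=\gamma e^{\mathrm j\varphi}.$$
All but finitely many $\tau$ give $\zeta\notin\mathcal N$. Fix one of these values, and write $\langle\cdot\rangle$ for $\langle\cdot\rangle_\zeta$. The weights $\mu_k=(1-\gamma)\gamma^k$ satisfy
$$\sum_k\mu_kk=\tau,\qquad\sum_k\mu_kk^2=\tau+2\tau^2\le3\tau^2,\qquad\sum_{k>T}\mu_k(k-T)=\gamma^T\tau. \tag{9}$$

Choose a unit vector $\xi\in\mathbb C^m$ and $\lambda\ge0$ with
$$\xi^\top\Gamma(\zeta)=\lambda e_i^\top. \tag{10}$$
If $\Gamma(\zeta)$ is invertible, normalize the $i$-th row of its inverse. Otherwise take a left null vector and $\lambda=0$.

The squared norms of $\operatorname{Re}(e^{\mathrm j\pi/4}\xi)$ and $\operatorname{Re}(e^{-\mathrm j\pi/4}\xi)$ sum to one. Hence there is $\sigma\in\{\pm1\}$ such that $\alpha=e^{\mathrm j\sigma\pi/4}$ satisfies $\|\operatorname{Re}(\alpha\xi)\|\ge1/\sqrt2$.

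*Step 2: Switching signal.* Let $q(k)=1$ if $k+\sigma T$ is congruent modulo $8T$ to an integer in $[-2T,2T)$, and let $q(k)=-1$ otherwise. Since $\operatorname{Re}(\alpha\zeta^k)=\gamma^k\cos(\varphi(k+\sigma T))$,
$$q(k)\operatorname{Re}(\alpha\zeta^k)\ge0\qquad\text{for all }k. \tag{11}$$

Let $s(k)=\sum_{l<k}q(l)$. Over one period of length $8T$, it moves with slope $\pm1$ through $0,T,-3T,0$ if $\sigma=1$, and through $0,3T,-T,0$ if $\sigma=-1$. Thus $s$ is periodic, and
$$|s(k)|\le\min\{k,3T\},\qquad|s(k)-k|\le2\max\{k-T,0\}.$$
Using (9), $T\ge12\tau$ and $\gamma^\tau\le1/2$, we obtain
$$|\langle s\rangle-\tau|\le\sum_k\mu_k\big(|s(k)-k|+k^2\varphi\big)\le\tau\Big(2^{-11}+\frac{\pi}{16}\Big)\le\frac\tau5 .$$
The real vector $g=\operatorname{Re}(\alpha\langle s\rangle\xi)$ therefore has norm at least $\tau(1/\sqrt2-1/5)\ge\tau/2$. By the second property of $\mathcal S$, there is $(x,u)\in\mathcal S$ with
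$$g^\top J(x)u\le-\delta\tau/2. \tag{12}$$

*Step 3: Two trajectories.* Starting from $x$, apply the inputs $\pm q(k)u$. The states are $\Phi_{\pm hs(k)}(x,u)$. Both trajectories are periodic, and they are admissible because $3Th\le t_1$. By (3),
$$\|\Delta y^a(k)-2hs(k)J(x)u\|\le Lh^2k^2 .$$
Together with (9), (12) and $h\tau\le t_0$, this gives
$$\operatorname{Re}\big(\alpha\xi^\top\langle\Delta y^a\rangle\big)\le-\delta h\tau+3Lh^2\tau^2\le-\delta h\tau/2. \tag{13}$$

*Step 4: Sign of the correction.* Let $u^\pm$ be any $\mathcal U$-valued sequences, and put $a(k)=u^+(k)-u^-(k)-2q(k)u$. Since $u_i=1$, we have $q(k)a_i(k)\le0$. Hence (11) gives $\operatorname{Re}(\alpha\langle a_i\rangle)\le0$.

If the sequence $\Delta$ in (7) is bounded, so is $\mathcal Ga$. Lemma 3, (10) and (13) then yield
$$\operatorname{Re}\big(\alpha\xi^\top\langle\Delta\rangle\big)=\operatorname{Re}\big(\alpha\xi^\top\langle\Delta y^a\rangle\big)+\lambda\operatorname{Re}\big(\alpha\langle a_i\rangle\big)\le-\delta h\tau/2 .$$
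By (1), $\sup_k\|\Delta(k)\|\ge\delta h\tau/2$, and this also holds if $\Delta$ is unbounded. Lemma 4 gives $\sup_{x_0\in\mathcal X}r(x_0)\ge\delta h\tau/4$ for every controller. Letting $\tau\uparrow t_0/h$ proves (8). ∎

## Appendix B: Proof of Theorem 2

Fix a model and a controller, and choose real numbers $\gamma_l\uparrow1$ outside $\mathcal N$. If a replay below produces an unbounded output, then $r(x_0)=\infty$. We may therefore assume bounded outputs, so that Lemmas 2 and 3 give
$$\langle y\rangle_{\gamma_l}-\langle y^a\rangle_{\gamma_l}=\Gamma(\gamma_l)\langle u-u^a\rangle_{\gamma_l}. \tag{14}$$

**(i) Either heading convention.** As in (10), choose real unit vectors $\xi_l$ and $\lambda_l\ge0$ with $\xi_l^\top\Gamma(\gamma_l)=\lambda_le_1^\top$. Pass to a subsequence with $\xi_l\to\xi$, and choose $\sigma\in\{\pm1\}$ with $\sigma\xi^\top y_t\ge0$.

Consider an admissible trajectory from $x_0$ with $u_1^a\equiv\sigma$ that is eventually periodic, with mean position $\bar p$ over a period. By (14),
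$$\sigma\xi_l^\top\big(\langle y\rangle_{\gamma_l}-\langle y^a\rangle_{\gamma_l}\big)=\lambda_l\langle\sigma u_1-1\rangle_{\gamma_l}\le0 .$$
Consequently,
$$\sigma\xi_l^\top\big(y_t-\langle y^a\rangle_{\gamma_l}\big)\le\|\langle y-y_t\rangle_{\gamma_l}\| .$$
Since $\langle y^a\rangle_{\gamma_l}\to\bar p$, inequality (1) gives
$$r(x_0)\ge\sigma\xi^\top(y_t-\bar p)\ge-\sigma\xi^\top\bar p. \tag{15}$$
It remains to construct such trajectories.

*A figure eight.* Let $N_c=\lceil2\pi/(h\bar\omega)\rceil\ge2$. Start at a position $\bar p$ with heading $-\pi$, and keep $u_1^a=\sigma$. Turn at a constant rate to heading $\pi$ in $N_c$ steps, then back to $-\pi$ in $N_c$ steps, and repeat.

The vehicle traces two circles of radius $\bar vN_ch/(2\pi)\le\rho$ through $\bar p$. Their centers are symmetric about $\bar p$, and the samples on each circle are equally spaced. The motion therefore stays within $2\rho$ of $\bar p$ and has mean position $\bar p$.

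The first claim is trivial if $R<2\rho$. Otherwise, start this motion at $\bar p=-\sigma(R-2\rho)\xi$. Then (15) gives $r(x_0)\ge R-2\rho$.

*A prescribed initial state.* Let $\|p_0\|\le R-6\rho$ and $p^*=-\sigma(R-6\rho)\xi$. With $u_1^a=\sigma$, the heading can be changed monotonically between any two values in $[-\pi,\pi]$ by turning at full rate, with a reduced rate in the last step. During such a turn, the position stays within $2\bar v/\bar\omega+h\bar v$ of its starting point.

First turn so that the velocity points along $p^*-p_0$, omitting this turn if $p^*=p_0$. Next drive straight for $\lfloor\|p^*-p_0\|/(h\bar v)\rfloor$ steps. Then turn to heading $-\pi$ and start the figure eight. Its base point satisfies
$$\|\bar p-p^*\|\le4\bar v/\bar\omega+3h\bar v\le4\rho .$$
The whole motion stays within $6\rho$ of the segment from $p_0$ to $p^*$, so it is admissible. Now (15) gives $r(x_0)\ge R-10\rho$.

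**(ii) Wrapped heading.** We may assume $p_0\ne y_t$. Let $\xi=(p_0-y_t)/\|p_0-y_t\|$. One of the four vertices of $\mathcal U$, say $u^*$, minimizes $\xi^\top\Gamma(\gamma_l)u$ over $\mathcal U$ for infinitely many $l$. Restrict to these $l$.

Replay the trajectory with $u^a\equiv u^*$. It follows a circle through $p_0$ with radius $\bar v/\bar\omega\le\rho$, so it is admissible. Let $p_c$ be the center of this circle. Since $0<h\bar\omega<2\pi$,
$$\frac{1-\gamma_l}{1-\gamma_le^{\pm\mathrm jh\bar\omega}}\to0,$$
and hence $\langle y^a\rangle_{\gamma_l}\to p_c$.

Because $\langle u\rangle_{\gamma_l}\in\mathcal U$, the choice of $u^*$ and (14) imply $\xi^\top\langle y\rangle_{\gamma_l}\ge\xi^\top\langle y^a\rangle_{\gamma_l}$. By (1),
$$r(x_0)\ge\xi^\top(p_c-y_t)\ge\|p_0-y_t\|-\rho .$$
∎
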